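# Generic Collapse of Global Counterfactuals: A Cohomological Index Bound for Trainable Causal Sheaves

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Xie and Li (2026) model a causal system as a sheaf of Wasserstein spaces. They propose that cycles in the graph obstruct the gluing of local mechanisms, that $H^1$ measures the obstruction, and that enforcing consistency tears distributions into Dirac masses. We prove a theorem that gives these three proposals a precise form.

Consider a connected graph with first Betti number $\beta_1\ge2$, whose mechanisms are diffeomorphisms of a closed $d$-manifold depending on $k$ trainable parameters. For a generic such architecture, in any $C^r$ topology with $1\le r\le\infty$, **every global section at every parameter value is finitely supported**. Its number $N$ of atoms satisfies

$$Nd(\beta_1-1)\le\dim H^1\le k,$$

and this bound is sharp. The case $k=0$ shows that a $C^\infty$-dense open set of pairs of diffeomorphisms of any closed manifold has no common invariant probability measure. No hyperbolicity is assumed. The proof combines random perturbations at infinitely many scales with matrix concentration.

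## 1. Introduction and Motivating Example

When can the mechanisms on the edges of a causal graph be satisfied by a single assignment of distributions to its nodes? Wu, Xie and Li (2026) pose this as the existence of a global section of a sheaf. Their guiding example is the triangle $A\to B\to C$, $A\to C$, with Euclidean translations that disagree at $C$.

Their standing assumption, however, is that state spaces are compact and mechanisms invertible. Under that assumption the triangle is never obstructed. Going around it produces one diffeomorphism, and any invariant measure of that map is a solution.

Now add a second mediator $A\to B'\to C$. A solution becomes a measure preserved by two diffeomorphisms at once. One expects this to be exceptional, but no dimension count proves it. The unknown is infinite-dimensional, each map may preserve many fractal measures, and the measure can change whenever the maps are perturbed. In a learning system, an optimizer also searches for parameters at which a solution exists.

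We determine what that search can find (Theorem 4). In a generic architecture it finds only atomic solutions, and each atom costs $d(\beta_1-1)$ parameters. In this sense, admitting a non-atomic solution is a phenomenon of infinite codimension.

## 2. Related Work

**Causal and Cellular Sheaves.** Linear sheaves on graphs and their Laplacians were developed by Hansen and Ghrist (2019). We take the Wasserstein sheaf, its energy, its tangent sheaf and its causal score from Wu, Xie and Li (2026). They infer positive energy from $H^1\neq0$. For the unregularized energy this fails, since identity mechanisms on a cycle have zero energy and nonzero $H^1$. We use their definitions and none of their theorems.

**Generic Absence of Invariant Measures.** Avila and Bochi (2006) excluded absolutely continuous invariant measures for a $C^1$-generic map. The preprint arXiv:2612.26904 excludes common invariant measures for generic pairs of expanding circle maps. Absence of a common invariant measure is the main hypothesis in the regularity theorem of Gorodetski, Kleptsyn and Monakov (2022). We know of no earlier proof that it is generic for diffeomorphisms in arbitrary dimension, even in the $C^1$ topology, and of no version for parameter families.

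**Measure Rigidity.** Brown and Rodriguez Hertz (2017), Brown, Eskin, Filip and Rodriguez Hertz (2025), and Bénard and Zhang (2026) classify stationary measures under hypotheses such as nonzero exponents, uniform expansion or pinching. DeWitt and Dolgopyat (2025) derive an essential spectral gap from coexpansion. We must perturb arbitrary families, for which these hypotheses are unavailable.

**Sources of the Method.** The progression from weak non-concentration to high dimension to a spectral estimate follows the scheme of Bénard and Zhang, which goes back to Bourgain, Furman, Lindenstrauss and Mozes (2011). Our dimension estimate is a transversality argument in the tradition of Tsujii (2001) and Jordan, Pollicott and Simon (2007). The spectral step is inspired by random graph lifts (Bilu and Linial, 2006). Tang and Li (2026) use independent local perturbations at many scales, and averages over paths without close returns, to prove $C^1$-generic ergodicity of a single conservative map.

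## 3. Mathematical Preliminaries

### 3.1 Regularity Assumptions

Let $\mathcal G=(V,E)$ be a finite connected directed graph, and put $\beta_1=|E|-|V|+1$.

**Assumption 1 (Invertible Mechanisms on a Closed Manifold).** Every node has the same state space $M$, a closed connected Riemannian manifold of dimension $d\ge1$. An *architecture* with $k\ge0$ parameters assigns to each edge a $C^r$ map $(\vartheta,x)\mapsto\Phi_e^\vartheta(x)$ from $\mathbb R^k\times M$ to $M$, such that each $\Phi_e^\vartheta$ is a diffeomorphism. Here $r\in\{1,2,\dots,\infty\}$.

With $C^r$ convergence on compact sets, architectures form a Baire space in which the smooth ones are dense. A property is *generic* if it holds on a countable intersection of dense open sets.

### 3.2 Global Sections and the Dirichlet Energy

Given weights $\omega_e>0$ and probability measures $\boldsymbol\mu=(\mu_v)_{v\in V}$, define the energy and the causal score by

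$$\mathcal E(\vartheta,\boldsymbol\mu)=\sum_{e=(u,v)}\omega_e\,W_2^2\big((\Phi_e^\vartheta)_\#\mu_u,\mu_v\big),\qquad \mathcal S(\vartheta)=\min_{\boldsymbol\mu}\mathcal E(\vartheta,\boldsymbol\mu).$$

A *global section* is an assignment of zero energy. By continuity, $\mathcal S$ is also the infimum over absolutely continuous assignments. Adding a relative entropy penalty only increases the transport cost, so our lower bounds also hold for that regularization.

### 3.3 Tangent Cohomology

At a global section with $N$ atoms per node, the tangent stalk at $v$ is $\bigoplus_{x\in\operatorname{supp}\mu_v}T_xM$. The coboundary is

$$(\mathsf dX)_e(\Phi_ex)=D\Phi_e(x)X_u(x)-X_v(\Phi_ex),\qquad e=(u,v),$$

and $H^1$ is its cokernel. Counting dimensions gives

$$\dim H^1\ge Nd(|E|-|V|)=Nd(\beta_1-1).\tag{1}$$

Differentiating the mechanisms in $\vartheta$ gives 1-cochains, and hence a linear *parameter map* $\mathbb R^k\to H^1$.

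## 4. Holonomy and Topological Linearization

Fix a root and a spanning tree. Let $\tau_v$ be the composition of mechanisms and their inverses along the tree from the root to $v$. Each remaining edge $e=(u,v)$ has a *holonomy* $\tau_v^{-1}\Phi_e\tau_u$. List the holonomies as $g_1,\dots,g_{\beta_1}$.

**Lemma 1 (Holonomy Reduction).** Global sections correspond bijectively to probability measures invariant under all the $g_i$. A generic property of families of holonomies is a generic property of architectures.

*Proof.* The tree equations say that $\mu_v=(\tau_v)_\#\mu$, where $\mu$ is the root measure. The other equations then say that $(g_i)_\#\mu=\mu$. The map sending an architecture to its tree mechanisms and holonomies is a homeomorphism onto the product of the corresponding spaces of families. ∎

A *pattern* is a finite directed graph with edge labels in $\{1,\dots,\beta_1\}$, in which at most one edge of each label leaves each vertex. A *realization* consists of a parameter $\vartheta$ and distinct points $x_p\in M$ such that $g_i^\vartheta(x_p)=x_q$ for each edge $p\to q$ labeled $i$.

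**Lemma 2 (Finite Transversality).** Generically, at every realization of every pattern, the linearization of these equations in $(\vartheta,(x_p))$ is surjective. In particular, every realized pattern satisfies

$$d\,(\#\text{edges}-\#\text{vertices})\le k.\tag{2}$$

*Proof.* Fix a pattern and a compact set of configurations $(\vartheta,(x_p))$ with distinct points. The required property on this set is $C^1$-open.

For density, start from smooth families. Choose finitely many vector fields whose values span $\bigoplus_pT_{x_p}M$ at each configuration in the compact set. Precompose each $g_i$ with the time-one map of its own linear combination of these fields. For small coefficients, the equations are submersive in the coefficients near the compact set. The parametric transversality theorem therefore gives arbitrarily small coefficients with the required property.

Finally, intersect over all patterns and a countable compact exhaustion. ∎

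## 5. Topological Frustration and Atomic Collapse

### 5.1 Excluding Free Invariant Measures

Lemma 2 controls finite configurations. The difficulty lies in measures whose typical orbits contain no cycles at all.

For a family of pairs $(a^\vartheta,b^\vartheta)$ and an integer $n_1$, define

$$\operatorname{sep}(\vartheta,x)=\min_{w\ne w'}\operatorname{dist}\big(w^\vartheta(x),w'^{\,\vartheta}(x)\big),$$

where $w,w'$ range over reduced words of length at most $n_1$ in $a^{\pm1},b^{\pm1}$.

**Theorem 3 (Destruction of Free Invariant Measures).** There is $n_1=n_1(d,k)$ with the following property. Let $\Theta\subset\mathbb R^k$ be a closed cube and let $\rho_0>0$. Every smooth family of pairs has arbitrarily $C^\infty$-small perturbations such that

$$\mu\{x:\operatorname{sep}(\vartheta,x)\ge6\rho_0\}<0.99\tag{3}$$

for every $\vartheta\in\Theta$ and every probability measure $\mu$ invariant under the perturbed pair at $\vartheta$. In (3), separation is computed with the perturbed family.

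Appendix A contains the full proof. In outline, a random perturbation forces a substantial part of any measure violating (3) to have nearly full dimension. Smoothing that part gives an almost invariant density $f$. Then $f^{1/2+i\lambda}$ is almost invariant in a unitary representation twisted by the Jacobian. For large $\lambda$, the randomness of the Jacobian makes this impossible.

### 5.2 The Collapse Theorem

**Theorem 4 (Generic Collapse and the Index Bound).** Let $\beta_1\ge2$. For a generic architecture with $k$ parameters, the following holds at every $\vartheta\in\mathbb R^k$. Every global section is finitely supported, its parameter map $\mathbb R^k\to H^1$ is onto, and its number $N$ of atoms per node satisfies

$$Nd(\beta_1-1)\le\dim H^1\le k.$$

*Proof.* **Step 1: The generic set.** Put $(a,b)=(g_1,g_2)$. For fixed $\Theta$ and $\rho_0$, the conclusion of Theorem 3 is an open condition. Indeed, along a convergent sequence of families that violate it, the parameters and measures have convergent subsequences. The limit measure is invariant, and it violates (3) by the portmanteau theorem.

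Intersect these dense open sets over $\Theta=[-m,m]^k$ and $\rho_0=1/m'$, with $m,m'\in\mathbb N$. Generically, every $(a^\vartheta,b^\vartheta)$-invariant probability measure then satisfies

$$\mu\{\operatorname{sep}>0\}\le0.99.\tag{4}$$

We also impose Lemma 2. Now fix $\vartheta$.

**Step 2: Finite support.** A finite $\langle a,b\rangle$-invariant set of $m$ points realizes a pattern with $2m$ edges. By (2), the union $F$ of all finite orbits of $\langle a,b\rangle$ is finite. Suppose that an invariant measure charges $M\setminus F$, and let $\mu$ be its normalized restriction to that set.

By (2), the finite connected subgraphs of any orbit graph have bounded cycle rank. Each orbit graph therefore has finitely many simple cycles, counting loops and double edges. A point of $Z=\{\operatorname{sep}=0\}$ lies within $2n_1$ steps of such a cycle. Hence $Z$ meets each orbit in a finite set.

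Fix a Borel linear order on $M$. Let $Z_0$ consist of the least point of $Z$ in each infinite orbit that meets $Z$. Enumerate the group, and for $x\in Z_0$ let $T_i(x)$ be the $i$-th distinct point of its orbit. The maps $T_i$ are injective and piecewise given by group elements, so they preserve $\mu$. Their images are disjoint, so $\mu(Z_0)=0$.

Thus $\mu(Z)=0$, contradicting (4). Every invariant measure is therefore carried by $F$.

**Step 3: Cohomology.** By Lemma 1, every global section is finitely supported. Consider the equations saying that each mechanism sends atoms to the corresponding atoms. Their linearization is

$$(X,\dot\vartheta)\longmapsto\mathsf dX+\partial_\vartheta\Phi\,\dot\vartheta.$$

Eliminating the tree equations leaves the pattern formed by the action of the $g_i$ on the root atoms. By Lemma 2 the linearization is onto, and hence so is the parameter map. Combine this with (1). ∎

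**Significance for Counterfactuals.** The space $H^1$ counts the independent conditions that training has to meet in order to produce a section. A section with a density would need more than any finite number of generic parameters.

### 5.3 Sharpness

**Proposition 5 (Both Thresholds Are Exact).**

1. If $\beta_1\le1$, every architecture has a global section at every parameter.
2. If $\beta_1\ge2$ and $1\le N\le k/(d(\beta_1-1))$, then every architecture in some nonempty open set has a section with $N$ atoms at some parameter.

*Proof.* The first claim follows from Lemma 1 and the Krylov–Bogolyubov theorem.

For the second, let $g_1$ be independent of $\vartheta$, with nondegenerate fixed points $x_1,\dots,x_N$. For $i\ge2$, let $g_i^0$ be the identity. Assign $d$ separate parameters to each pair $(i,l)$, and let them act through $g_i$ as small translations near $x_l$. The system $g_i^\vartheta(y_l)=y_l$ has invertible linearization in the points and these $Nd(\beta_1-1)$ parameters. Its solution persists under $C^1$ perturbation, and the uniform measure on the $y_l$ is invariant. ∎

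## 6. Manifold Tearing in the Zero-Energy Limit

**Corollary 6 (Consistency Forces Tearing).** Take an architecture as in Theorem 4, and put $N_*=\lfloor k/(d(\beta_1-1))\rfloor$. Suppose that $\vartheta_i$ is bounded and $\mathcal E(\vartheta_i,\boldsymbol\mu^i)\to0$. Then $N_*\ge1$, and at every node $v$:

- the $W_2$-distance from $\mu_v^i$ to the measures with at most $N_*$ atoms tends to zero;
- the relative entropy of $\mu_v^i$ with respect to volume tends to infinity.

*Proof.* By compactness and continuity, every subsequence has a further subsequence converging to a parameter and a global section. Theorem 4 gives the first assertion. Lower semicontinuity of relative entropy gives the second. ∎

This conclusion does not depend on the training algorithm. In particular, if one marginal is fixed to a data distribution with a density, the energy is bounded away from zero on every bounded parameter set.

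## 7. From Gluing to Discovery: The Betti Threshold

**Corollary 7 (What the Causal Score Detects).** Consider fixed mechanisms, so that $k=0$. If $\beta_1\le1$, then $\mathcal S=0$ for all mechanisms. If $\beta_1\ge2$, then $\mathcal S>0$ on a $C^0$-open, $C^r$-dense set.

In particular, for every $m\ge2$, a $C^0$-open, $C^r$-dense subset of $\operatorname{Diff}^r(M)^m$ consists of tuples with no common invariant probability measure.

*Proof.* The score is continuous under uniform convergence of the mechanisms. Apply Proposition 5, Theorem 4 and Lemma 1. ∎

Thus the unregularized score never detects one extra edge added to a tree, and for generic mechanisms it detects two.

There is also a consequence for random dynamics. Gorodetski, Kleptsyn and Monakov (2022, Theorem 1.1) show that if finitely many $C^1$ diffeomorphisms, applied with positive probabilities, have no common invariant measure, then every stationary measure satisfies $\nu(B(x,t))\le Ct^\alpha$ for some $\alpha>0$. By Corollary 7, this holds for a dense open set of tuples on every closed manifold.

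## 8. Conclusion and Future Work

Two independent cycles are necessary and generically sufficient for frustration. In a generic architecture, training can remove the frustration only through atomic solutions, at a price measured by $H^1$.

These results concern Baire-generic architectures. Specially designed ones, such as volume-preserving flows, can be exceptional. We obtain no explicit lower bound on the energy and make no claim about tearing in finite time. Quantitative bounds and non-invertible mechanisms are the natural next problems.

## Appendix A. Proof of Theorem 3

The integer $n_1$ is large in terms of $d$ and $k$ only. A second number $\Lambda$ is large in terms of all the data. Constants $C,c>0$ may depend on $M$, $\Theta$ and the unperturbed family, but not on $\Lambda$, the level $j$, the parameter $\vartheta$ or the random variables. The threshold for "large $j$" may depend on $\Lambda$. We write $\operatorname{Jac}$ for the Jacobian with respect to volume.

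### A.1 The Random Perturbation

For $j\ge1$ put

$$n_{j+1}=n_j^{100},\quad m_j=n_j^{98},\quad \kappa_j=e^{-\sqrt{n_j}},\quad \rho_j=e^{-\Lambda^jn_j^2},\quad \sigma_j=e^{-\Lambda^{j+1}n_j^3}.$$

For any fixed $C$ and large $\Lambda$, all $j\ge1$ satisfy

$$e^{Cn_j}\le\rho_j^{-1/10},\qquad \rho_j^{1/10}\le4^{-j}\rho_{j-1}.\tag{5}$$

Also, $\sigma_j\ge e^{-n_j^4}$ for large $j$.

Fix a finite atlas in which volume is Lebesgue measure. At level $j$, choose a maximal $\rho_j/100$-separated set of centers $c_Q$, and a Borel partition into *cells* $Q\subset B(c_Q,\rho_j/100)$. Choose bump functions $\varphi_Q$ supported in $B(c_Q,\rho_j/10)$ and equal to $1$ on $B(c_Q,\rho_j/20)$, with $\|\varphi_Q\|_{C^l}\le C_l\rho_j^{-l}$. For $\xi=(\xi',\xi'')$ in the unit ball of $\mathbb R^d\times\mathbb R$, define in a chart

$$h_{Q,\xi}(x)=x+\sigma_j\varphi_Q(x)\big(\xi'+\xi''(x-c_Q)\big).$$

For each letter $s\in\{a^{\pm1},b^{\pm1}\}$ and each cell of each level, draw an independent variable $\xi_Q^s$ with a fixed smooth density compactly supported in that ball. Let $H_j^s$ be the composition, in a fixed order, of the maps $h_{Q,\xi_Q^s}$ of level $j$. Put

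$$h^s=\lim_{J\to\infty}H_1^s\circ\cdots\circ H_J^s.$$

The $C^l$-distances of all factors from the identity sum to at most $C_l\sum_j\sigma_j\rho_j^{-d-l}$. This is finite and tends to zero as $\Lambda\to\infty$. Hence $h^s$ is a smooth diffeomorphism, and it and all partial compositions tend to the identity in $C^\infty$, uniformly in the variables.

Replace the letter $s^\vartheta$ by

$$(h^{s^{-1}})^{-1}\circ s^\vartheta\circ h^s.$$

This respects inverses. From now on letters denote these perturbed maps, and $\operatorname{sep}_0$ denotes the unperturbed separation. The *$j$-truncated* letters are obtained by setting all variables of levels $\ge j$ to zero.

All words are reduced. The *path* of $w=(s_1,\dots,s_n)$ from $x$ is $z_0=x$, $z_t=s_t(z_{t-1})$. We give $w$ the *weight* $3^{-n}$. Words of a given length have total weight $4/3$, and those that may follow a given letter have total weight $1$.

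We will use two elementary facts.

**(L) Locality.** A step $z'=s(z)$ involves a level-$j$ variable $\xi_Q^{s'}$ only if either

- $s'=s$ and $\operatorname{dist}(z,c_Q)<\rho_j/5$, or
- $s'=s^{-1}$ and $\operatorname{dist}(z',c_Q)<\rho_j/5$.

Changing any other level-$j$ variables leaves the germ of $s$ at $z$ unchanged. This holds because the factors of levels $\ge j$ together move points by at most $\sigma_j^{1/2}$.

**(T) Truncation.** Compare the true and $j$-truncated paths of one word of length $n_j$, with initial data $(\vartheta,x)$ at distance at most $\rho_j^2$. By (5), they stay within $e^{Cn_j}(\rho_j^2+\sigma_j^{1/2})\le\rho_j^{3/2}$ of each other. The log-Jacobians of corresponding subpaths differ by at most $1$.

**Definition (Good Paths).** A path of length $n_1$ is *$(1,\gamma)$-good* if $\operatorname{sep}_0(\vartheta,z_0)\ge\gamma\rho_0$.

Cut a path of length $n_{j+1}$ into blocks of length $n_j$. The path is *$(j+1,\gamma)$-good* if at least $m_j$ blocks other than the last are $(j,\gamma)$-good and end at a vertex that is at distance at least $\gamma\rho_j$ from all other vertices of the path.

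In the situation of (T), if one path is $(j,\gamma)$-good, then the other is $(j,\gamma-4^{-j})$-good. This follows from (5), since $\operatorname{sep}_0$ is $e^{Cn_1}$-Lipschitz. Put $\gamma_j=2-2^{1-j}$.

### A.2 Non-Concentration of Good Paths

**Lemma 8 (Uniform Non-Concentration).** There are events $\Omega_1\supset\Omega_2\supset\cdots$, with $\Omega_j$ determined by the levels below $j$, whose intersection $\Omega_\infty$ has probability at least $1/2$. The following hold for all $\vartheta\in\Theta$, all $x,y\in M$, and all values of the remaining variables.

**(S$_j$)** On $\Omega_j$, the words of length $n_j$ whose path from $x$ is $(j,\gamma_j)$-good and ends in $B(y,4\rho_j)$ have total weight at most $\kappa_j$.

**(D$_j$)** Let $j$ be large, and put $u_j=n_j^{60}$ and $\delta_j=e^{-n_j^{90}}$. On $\Omega_{j+1}$, consider the words of length $n_{j+1}$ whose path from $x$ is $(j+1,2)$-good, ends in $B(y,\delta_j)$, and has log-Jacobian at least $-u_j$ on every terminal subpath. Their total weight is at most $e^{2u_j}\delta_j^d$.

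*Proof.* Let $\Omega_1$ be the whole space. At most one word is counted in (S$_1$), because the endpoints are at least $\rho_0/2$ apart. Its weight is $3^{-n_1}\le\kappa_1$.

Now condition on the levels below $j$, and assume $\Omega_j$. Use the $(j+1)$-truncated letters, so that only level $j$ is random. Put $R=n_{j+1}$ and $q=R^2$. Fix $\vartheta,x,y$ and numbers $\delta,u>0$.

Call a word of length $R$ *counted* if its path from $x$ is $(j+1,\gamma_j)$-good, ends in $B(y,\delta)$, and has all terminal log-Jacobians at least $-u$. Let $p$ be the total weight of counted words. We claim that

$$\mathbb P(p\ge\eta)\le\big(CR\sigma_j^{-d}e^u\delta^d/\eta\big)^q\qquad\text{whenever }\eta\ge2^{1-m_j}.\tag{6}$$

Call a sequence $(w_i,t_i)_{i\le q}$, with $0\le t_i<R$, *fresh* if each $w_i$ is counted and vertex $t_i$ of path $i$ is at distance at least $\rho_j$ from all other vertices of paths $1,\dots,i$. Its weight is the product of the weights of its words.

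**Step 1: Concentration produces many fresh sequences.** Let $Z$ be the vertex set of at most $q$ paths already chosen. If a counted word cannot extend the sequence, then $m_j$ of its blocks are $(j,\gamma_j)$-good and end within $\rho_j$ of $Z$. Sum over the choices of these blocks, and apply (S$_j$) to them in succession. Such words have total weight at most

$$\tfrac43(R|Z|\kappa_j)^{m_j}\le\tfrac43(R^5\kappa_j)^{m_j}\le2^{-m_j}.$$

So if $p\ge\eta$, the fresh sequences have total weight at least $(\eta/2)^q$.

**Step 2: Each sequence is unlikely to be fresh.** Fix the words and times, and let $F_i$ be the event that the first $i$ terms are fresh. Let $z$ be vertex $t_i$ of path $i$, and let $s$ be the next letter. Fix a level-$j$ cell $Q$, and condition on all variables except $\xi=\xi_Q^s$.

Suppose that $F_i\cap\{z\in Q\}$ occurs for some value of $\xi$. By (L), neither the earlier paths nor the part of path $i$ leading to $z$ depends on $\xi$. For the step entering $z$, this uses that its letter is not $s^{-1}$. Thus $F_{i-1}\cap\{z\in Q\}$ occurs for every value of $\xi$.

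Whenever $F_i$ occurs, the rest of $w_i$ has germ $\phi\circ h_{Q,\xi}\circ\phi_0$ at $z$. Here $\phi_0$ consists of the factors of $h^s$ applied before $h_{Q,\xi}$, and $\phi$ is the remaining composition with all later occurrences of $\xi$ set to zero. Neither depends on $\xi$.

On $F_i$, the point $h_{Q,\xi}(\phi_0z)$ therefore lies in the fixed set

$$\{x':\phi(x')\in B(y,\delta),\ \operatorname{Jac}\phi(x')\ge e^{-u}/2\}.$$

This set has volume at most $Ce^u\delta^d$, and the law of the point has density at most $C\sigma_j^{-d}$. Summing over $Q$ gives

$$\mathbb P(F_i)\le C\sigma_j^{-d}e^u\delta^d\,\mathbb P(F_{i-1}).$$

The expected total weight of fresh sequences is therefore at most $(CR\sigma_j^{-d}e^u\delta^d)^q$. Step 1 and Markov's inequality give (6).

**Step 3: Uniformity.** Take a $\rho_{j+1}^2$-net of $\Theta\times M\times M$ with at most $\rho_{j+1}^{-3(k+2d)}$ points. Apply (6) twice at each point.

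- Take $\delta=5\rho_{j+1}$, $\eta=\kappa_{j+1}$ and $u=CR$, which makes the Jacobian condition automatic. The failure probability is at most $\rho_{j+1}^{q/2}$.
- For large $j$, take $\delta=2\delta_j$, $\eta=e^{2u_j}\delta_j^d$ and $u=u_j+1$. The failure probability is at most $e^{-u_jq/2}$.

Each union bound over the net is at most $\rho_{j+1}$. Remove these failures from $\Omega_j$ to define $\Omega_{j+1}$. By (T), the estimates on the net imply (S$_{j+1}$) and (D$_j$). Finally, $\sum_j2\rho_{j+1}\le1/2$. ∎

### A.3 From an Invariant Measure to an Almost Invariant Density

In this subsection the variables lie in $\Omega_\infty$, and $(\vartheta,\mu)$ violates (3).

A word of length $n_j$ is *$\gamma$-escaping at $z$* if its path from $z$ is $(j,\gamma)$-good when read backwards, and all its later vertices are at distance at least $\gamma\rho_j$ from $z$.

Consider pairs $(w,w')$ of words of length $n_j$ in which $w'$ begins with $a$ and $w$ does not. Give each pair the weight $9^{-n_j}$. A point $z$ is *rich at level $j$* if the pairs with both words $4$-escaping at $z$ have total weight at least $0.1$.

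**Lemma 9 (Recurrence Supplies Good Paths).** There is a Borel set $Y$ of points that are rich at every level, with the following property. For each large $j$, some measure $\mu_0\le\mu$ satisfies

$$\mu_0(Y)\ge0.1,\qquad \mu_0(B(y,\delta_j))\le e^{2u_j}\delta_j^d\quad\text{for all }y.$$

*Proof.* Let $z_0\sim\mu$, choose an independent uniform two-sided reduced word $(s_t)_{t\in\mathbb Z}$, and put $z_t=s_t(z_{t-1})$. Since $\mu$ is invariant, each $z_t$ is independent of the word. The process is therefore stationary, and it is invariant under reversing time and inverting letters. Write $\mathbf P$ for its law.

**Step 1: Goodness at all levels.** Let $I_j$ be the event that

- the paths from $z_{-n_j}$ and from $z_{n_j}$ to $z_0$ are both $(j,4)$-good, and
- $\operatorname{dist}(z_t,z_0)\ge4\rho_j$ for $0<|t|\le n_{j+1}$.

For $t\le-n_j$, condition on the past up to time $-n_j$. By (S$_j$), the probability that the next block is $(j,4)$-good and ends within $4\rho_j$ of $z_t$ is at most $\kappa_j$. Time reversal gives the same bound for $t\ge n_j$.

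With probability at least $0.97$, the three points $z_{-n_1},z_0,z_{n_1}$ have $\operatorname{sep}\ge6\rho_0$, and hence $\operatorname{sep}_0\ge4\rho_0$. Therefore

$$\mathbf P(I_1)\ge0.97-2n_2\kappa_1.$$

Put $K=n_j^{99}$. Call a multiple of $n_j$ *early* if the shifted event $I_j$ holds there but at fewer than $m_j$ of the preceding $K-1$ multiples. Among any $K$ consecutive multiples, at most $m_j$ are early. By stationarity, time $0$ is early with probability at most $m_j/K=1/n_j$.

If $I_j$ holds and time $0$ is not early, then the past block of length $n_{j+1}$ is $(j+1,4)$-good. Treating the future in the same way gives

$$\mathbf P(I_j\setminus I_{j+1})\le2/n_j+2n_{j+2}\kappa_{j+1}.$$

For large $n_1$, the event $I=\bigcap_jI_j$ thus has probability at least $0.96$. Define

$$Y=\{z:\mathbf P(I,\ s_1=a\mid z_0=z)\ge0.1\},$$

where the conditional law runs the uniform word from $z$. Points of $Y$ are rich at every level. Since $\mathbf P(I,\ s_1=a)\ge0.21$, we have $\mathbf P(I,\ z_0\in Y)\ge0.11$.

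**Step 2: Jacobians.** We use a forward–backward martingale decomposition, as in Lyons and Zheng (1988). Put

$$\ell_t=\log\operatorname{Jac}s_t(z_{t-1}),\qquad D(z)=\sum_s\log\operatorname{Jac}s(z).$$

Given the past at time $t$, the mean of $\ell_{t+1}$ is $(D(z_t)+\ell_t)/3$. Given the future at time $t$, the mean of $\ell_t$ is $(\ell_{t+1}-D(z_t))/3$. Hence $\frac23(\ell_t+\ell_{t+1})$ is the sum of a bounded forward martingale difference and a bounded backward one.

Let $R=n_{j+1}$, so that $u_j=R^{0.6}$. By Azuma's inequality, every terminal subpath of $(z_{-R},\dots,z_0)$ has log-Jacobian at least $-u_j$, except with probability at most $CRe^{-cR^{0.2}}$.

Let $\mu_0$ be the law of $z_0$ restricted to the intersection of this event with $I\cap\{z_0\in Y\}$. Then $\mu_0(Y)\ge0.1$ for large $j$. Conditioning on $z_{-R}$ and applying (D$_j$) gives the bound on balls. ∎

Write $f_s=\operatorname{Jac}s\cdot(f\circ s)$ and $\mathcal I(f)=\int|\nabla f|^2/f$. Let $Y_j$ be the $\rho_j^3$-neighborhood of $Y$.

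**Lemma 10 (Almost Invariant Densities).** For each large $j$ there is a smooth $f>0$ such that

$$\int f\le1,\qquad\int_{Y_j}f\ge0.08,\qquad\mathcal I(f)\le e^{n_{j+1}},\qquad\max_s\|f_s-f\|_1\le n_j^{-7}.$$

*Proof.* Write $n=n_j$, $u=u_j$ and $\delta=\delta_j$.

**Step 1: Removing the concentrated part.** Put

$$L(x)=\log\frac{\mu(B(x,\delta))}{\delta^d},\qquad\nu=\min\{1,(4-L/u)_+\}\,\mu.$$

The set $\{L>3u\}$ is covered by $Ce^{-3u}\delta^{-d}$ balls of radius $\delta$, so its $\mu_0$-mass is at most $Ce^{-u}$. Consequently $\nu(Y)\ge0.09$. Since $\nu$ is carried by $\{L<4u\}$, we also have $\nu(B(y,\delta))\le Ce^{4u}\delta^d$.

For fixed $C_1$, covering $M$ by balls of radius $\delta/2$ gives

$$\int\frac{\mu(B(x,C_1\delta))}{\mu(B(x,\delta))}\,d\mu(x)\le C.$$

Invariance gives $\mu(B(sx,\delta))\le\mu(B(x,C_1\delta))$ for a suitable $C_1$. Applying this to $s$ and $s^{-1}$ yields $\int|L\circ s-L|\,d\mu\le C$. Therefore

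$$\|s_\#\nu-\nu\|_{TV}\le C/u.$$

**Step 2: Choosing a smoothing scale.** For $0<\tau\le1$, the heat kernel on $M$ is at most $C\tau^{-d/2}e^{-\operatorname{dist}^2/(C\tau)}$. We also use the standard gradient estimate and its dual consequence:

$$\|\nabla e^{\tau\Delta}\phi\|_\infty\le C\tau^{-1/2}\|\phi\|_\infty,\qquad\|g-e^{\tau\Delta}g\|_1\le C\sqrt\tau\,\|\nabla g\|_1.\tag{7}$$

Since $e^{\delta^2\Delta}\nu\le Ce^{4u}$, entropy dissipation gives

$$\int_{\delta^2}^{\delta}\mathcal I(e^{\tau\Delta}\nu)\,d\tau\le Cu=Cn^{60}.$$

As $\int_{\delta^2}^\delta d\tau/\tau=n^{90}$, there is $\tau\in[\delta^2,\delta]$ for which $f=e^{\tau\Delta}\nu$ satisfies $\tau\mathcal I(f)\le Cn^{-30}$. This proves the bound on $\mathcal I(f)$.

The smoothing moves mass by an average distance of at most $C\sqrt\tau=o(\rho_j^3)$. This proves the bound on $\int_{Y_j}f$.

**Step 3: Almost invariance.** Put $g=f_s-f$ and $\tau'=n^{15}\tau$. By Cauchy–Schwarz,

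$$\|\nabla g\|_1\le C(1+\|\nabla f\|_1)\le Cn^{-15}\tau^{-1/2}.$$

For $|\phi|\le1$, comparing $f$ with $\nu$ gives $|\int g\phi|\le C/u+C\sqrt\tau\,\|\nabla\phi\|_\infty$. The two estimates in (7) now imply

$$\|g\|_1\le\|g-e^{\tau'\Delta}g\|_1+\|e^{\tau'\Delta}g\|_1\le Cn^{-7.5}+C/u\le n^{-7}.\qquad∎$$

### A.4 A Spectral Estimate on the Jacobian Extension

Let $\widehat M=M\times\mathbb T$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. A diffeomorphism $\phi$ acts unitarily on $L^2(\widehat M)$ by

$$U_\phi\psi(x,\alpha)=(\operatorname{Jac}\phi(x))^{1/2}\,\psi\big(\phi(x),\alpha+\log\operatorname{Jac}\phi(x)\big).$$

Put $\mathcal D(\psi)=\max_s\|U_s\psi-\psi\|$ and $\mathsf L=\frac12\log(1-\Delta_{\widehat M})$. Let $\mathcal H_j$ be the spectral subspace of $\mathsf L$ for the interval $[n_j^5,2n_{j+1}^5]$. Weyl's law gives $\dim\mathcal H_j\le e^{Cn_j^{500}}$. We write $\|\cdot\|_{(\pm1)}$ for the Sobolev norms of order $\pm1$.

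We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_i$ be independent centered $m\times m$ matrices with $\|Z_i\|\le b_0$, and suppose that $\|\sum\mathbb EZ_iZ_i^*\|$ and $\|\sum\mathbb EZ_i^*Z_i\|$ are at most $v$. Then

$$\mathbb P\Big(\big\|\textstyle\sum Z_i\big\|\ge\eta\Big)\le2m\exp\Big(-\frac{\eta^2/2}{v+b_0\eta/3}\Big).\tag{8}$$

**Lemma 11 (Gap Near Rich Points).** Almost surely on $\Omega_\infty$, the following holds for all sufficiently large $j$ and all $\vartheta\in\Theta$. If $W$ is the $\rho_j^3$-neighborhood of the points rich at level $j$, then

$$\int_{W\times\mathbb T}|\psi|^2\le C\big(n_j^2\mathcal D(\psi)+n_j^{-1}\big)\qquad(\psi\in\mathcal H_j,\ \|\psi\|\le1).$$

*Proof.* Write $n=n_j$, and let $\Pi$ be the projection onto $\mathcal H_j$.

**Step 1: Finitely many parameters.** Take a net of $\Theta$ with mesh $e^{-3n^{500}}$ and at most $e^{Cn^{500}}$ points. Since $\|\psi\|_{(1)}\le e^{2n^{500}}$, moving $\vartheta$ to the net changes $\mathcal D(\psi)$ by at most $Ce^{-n^{500}}$.

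At the net parameter, let $W'$ be the set of points where pairs $(w,w')$ of total weight at least $0.1$ are $3$-escaping for the $j$-truncated letters. By (T), $W\subset W'$. It suffices to prove the estimate for $W'$ at each net parameter.

Fix such a parameter. Condition on all variables except the level-$j$ variables $\xi_Q^a$, and assume $\Omega_j$.

**Step 2: Decoupling.** Independently of the perturbation, color each level-$j$ cell red with probability $1/n$, with independent choices for different cells. Call a word of length $n$ *allowed* at $z\in Q$ if

- $Q$ is red;
- the word is $3$-escaping at $z$ for the truncated letters;
- no red center other than $c_Q$ is within $\rho_j$ of its truncated path.

This does not depend on the variables $\xi_Q^a$. A pair of $3$-escaping words is allowed with probability at least $n^{-1}(1-1/n)^{Cn}\ge c/n$. Define

$$T_Q\psi(z,\alpha)=\mathbf 1_Q(z)\sum_{\substack{w\text{ allowed at }z\\ s_1\ne a}}3^{-n}U_w\psi(z,\alpha).$$

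Define $T_Q'$ in the same way with $s_1=a$. Put $X_Q=\Pi T_Q^*T_Q'\Pi$ and $X=\sum_QX_Q$.

For every word, $\|U_w\psi-\psi\|\le n\mathcal D(\psi)$. Expanding $\langle X\psi,\psi\rangle$ and averaging over colorings therefore gives

$$\frac cn\int_{W'\times\mathbb T}|\psi|^2\le\mathbb E_{\rm col}\|X\|+Cn\mathcal D(\psi).\tag{9}$$

It remains to show that $\mathbb E_{\rm col}\|X\|\le Cn^{-2}$ with high probability.

Fix a coloring and the variables of the non-red cells. By (L) and (T), the operator $T_Q$ is now deterministic, and $T_Q'$ depends only on $\xi_Q^a$. The $X_Q$ are thus independent.

**Step 3: Variance.** Cauchy–Schwarz and the substitution $y=w(z)$ give

$$\|T_Q\psi\|^2\le\frac43\int|\psi(y,\alpha)|^2\sum_w3^{-n}\,\mathbf 1\{w^{-1}y\in Q,\ w\text{ allowed at }w^{-1}y\}\,dy\,d\alpha.$$

For each word in the sum, the true path of $w^{-1}$ from $y$ is $(j,2)$-good and ends in $Q$. By (S$_j$), the sum is at most $\kappa_j$. Summed over $Q$, it is at most $4/3$. Hence

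$$\|T_Q\|^2\le2\kappa_j,\qquad\sum_QT_Q^*T_Q\le2.$$

The same bounds hold for $T_Q'$. It follows that $\|X\|\le2$ and $\|X_Q\|\le2\kappa_j$, and that both $\sum X_QX_Q^*$ and $\sum X_Q^*X_Q$ are at most $4\kappa_j$. Applying (8) to $X_Q-\mathbb EX_Q$ gives

$$\mathbb P\big(\|X-\mathbb EX\|\ge n^{-2}\big)\le\exp\big(Cn^{500}-cn^{-4}e^{\sqrt n}\big).\tag{10}$$

**Step 4: Mean.** An allowed word $w'$ beginning with $a$ has germ $\phi\circ h_{Q,\xi}\circ\phi_0$ at $z\in Q$, where $\xi=\xi_Q^a$. Here $\phi$ and $\phi_0$ are the other factors, with all red variables set to zero. The bump $\varphi_Q$ equals $1$ near $x=\phi_0(z)$. So $h_{Q,\xi}$ sends $(x,\alpha)\in\widehat M$ to

$$\big(x+\sigma_j\xi'+\sigma_j\xi''(x-c_Q),\ \alpha+d\log(1+\sigma_j\xi'')\big).$$

As a function of $\xi$, this is a diffeomorphism onto an open subset of $\widehat M$. Changing variables gives

$$\mathbb E\,U_{w'}\psi(z,\alpha)=\langle U_\phi\psi,\Gamma\rangle,\qquad\|\Gamma\|_{C^1}\le C\sigma_j^{-d-2},$$

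for a smooth kernel $\Gamma$ depending on $z,\alpha,w'$. Therefore, for large $j$,

$$|\mathbb E\,U_{w'}\psi(z,\alpha)|\le\|\psi\|_{(-1)}\|U_\phi^{-1}\Gamma\|_{(1)}\le e^{-n^5}e^{Cn}\sigma_j^{-d-2}\le n^{-2}.$$

The functions $T_Q\psi$ have disjoint supports, so $\|\mathbb EX\|\le Cn^{-2}$.

**Step 5: Removing the coloring.** Estimate (10) holds for every coloring, and $\|X\|\le2$ always. By Fubini's theorem and Markov's inequality, $\mathbb E_{\rm col}\|X\|\le Cn^{-2}$ except with probability at most $n^2$ times the right side of (10). These probabilities are summable over the parameter nets and over $j$. The Borel–Cantelli lemma and (9) finish the proof. ∎

### A.5 Completion of the Proof

Choose variables in $\Omega_\infty$ for which Lemma 11 holds. The perturbation is arbitrarily $C^\infty$-small when $\Lambda$ is large. Suppose that some $(\vartheta,\mu)$ violates (3).

We first record a commutator bound. Let $\Pi_i=\mathbf 1_{[i,i+1)}(\mathsf L)$. The unitary operators $U_s^{\pm1}$ are bounded in $\|\cdot\|_{(1)}$, so $\|\Pi_iU_s\Pi_{i'}\|\le Ce^{-|i-i'|}$. For a bounded Lipschitz function $\chi$, replacing $\chi(\mathsf L)$ by $\sum_i\chi(i)\Pi_i$ costs at most $\operatorname{Lip}\chi$ in norm. Schur's test then gives

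$$\|[U_s,\chi(\mathsf L)]\|\le C\operatorname{Lip}\chi.\tag{11}$$

Choose a large level $j_0$, then an integer $\lambda\ge\exp(2n_{j_0}^5)$, and finally a much larger level $J$. Let $f$ be given by Lemma 10 at level $J$, and set

$$\psi(x,\alpha)=f(x)^{1/2+i\lambda}e^{i\lambda\alpha}.$$

Then $\|\psi\|\le1$ and $U_s\psi=f_s^{1/2+i\lambda}e^{i\lambda\alpha}$. For $p,p'>0$ we have $|p^{1/2+i\lambda}-p'^{\,1/2+i\lambda}|\le3\lambda|p-p'|^{1/2}$. Lemma 10 therefore gives

$$\mathcal D(\psi)\le C\lambda n_J^{-7/2}\le n_J^{-3},\qquad\|\psi\|_{(1)}\le C\lambda e^{n_{J+1}},\qquad\int_{Y_J\times\mathbb T}|\psi|^2\ge0.08,$$

where $\mathbb T$ carries its normalized measure.

Let $\chi_j$ equal $0$ below $n_j^5$, equal $1$ above $2n_j^5$, and be linear in between. The factor $e^{i\lambda\alpha}$ ensures that $\chi_{j_0}(\mathsf L)\psi=\psi$. Hence

$$\psi=\sum_{j=j_0}^J\psi_j+\chi_{J+1}(\mathsf L)\psi,\qquad\psi_j=(\chi_j-\chi_{j+1})(\mathsf L)\psi\in\mathcal H_j.$$

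The last term has norm at most $e^{-n_{J+1}^5}\|\psi\|_{(1)}$, which tends to zero as $J\to\infty$. Each $\psi_j$ has norm at most $1$, and (11) gives

$$\mathcal D(\psi_j)\le\mathcal D(\psi)+Cn_j^{-5}\le Cn_j^{-3}.$$

For every $j\le J$, the set $Y_J$ lies within $\rho_j^3$ of the points rich at level $j$. Lemma 11 thus gives $\|\mathbf 1_{Y_J\times\mathbb T}\,\psi_j\|\le Cn_j^{-1/2}$. Summing over $j$ and letting $J\to\infty$, we obtain

$$\sqrt{0.08}\le C\sum_{j\ge j_0}n_j^{-1/2}.$$

The constant does not depend on $j_0$ or $\lambda$, so this is false for large $j_0$. This contradiction proves Theorem 3. ∎
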